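# Association rules mining in few quantum rounds: the optimal query exponent at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Yu, Gao, Wang and Wen finds the $M_f$ frequent $k$-itemsets among $M_c$ candidates with $O(k\sqrt{M_cM_f}/\epsilon)$ database queries, made in long sequences. We study what is possible when the queries are made in few parallel rounds. Fix $k\ge2$, let all $k$-subsets of $M$ items be candidates, and put $h=\lceil k/2\rceil$ and $\alpha_k=k/2+h/(h+1)$. For every $\delta>0$ and polynomially bounded $1/\epsilon$, we estimate all supports within $\epsilon$ using $O(M^{\alpha_k+\delta}/\epsilon)$ queries in $O(M^\delta)$ rounds. Conversely, for $\epsilon\le M^{-k-1}$ and sufficiently many transactions, listing the frequent itemsets in $M^{o(1)}$ rounds takes $M^{\alpha_k-o(1)}/\epsilon$ queries in the worst case. The exponent is thus optimal at subpolynomial depth for every $k$, and unlimited depth can lower it by at most $1/6$. For $\epsilon\le M^{-4k}$, even detecting a single frequent itemset in $M^{o(1)}$ rounds takes $M^{(k+1)/2-o(1)}/\epsilon$ queries, which is tight for pairs. Only queries and rounds are counted.

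## I. INTRODUCTION

Many quantum speedups for data analysis come from amplitude estimation and amplitude amplification [1]. Both call an oracle many times in succession, so it matters how much of the gain survives when depth is limited. For unstructured search, little survives [2], and tradeoffs between rounds and queries are known for several other problems [3,4]. In contrast, Oshio, Wada and Yamamoto showed that a single amplitude can be estimated with nearly optimal query cost in logarithmic depth [5].

Association rules mining (ARM) [6] combines estimation with search. Its costly step is to find the candidate itemsets that occur in many transactions. Yu, Gao, Wang and Wen [7] do this with $O(k\sqrt{M_cM_f}/\epsilon)$ queries to single entries of the database. When all $k$-subsets of $M$ items are candidates, the cost ranges from $M^{k/2}/\epsilon$ to $M^k/\epsilon$. Reading whole transactions and applying the multivariate mean estimator of Cornelissen, Hamoudi and Jerbi [8] gives $\tilde O(M^{k/2+1}/\epsilon)$. Recent work on approximate matrix products [9] and on itemset mining [10] assumes preprocessing or access to whole columns. We know of no published lower bound that matches any of these costs for this candidate family.

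In this paper we find the optimal exponent for algorithms with subpolynomially many rounds. Fix $k\ge2$ and put

$$h=\lceil k/2\rceil,\qquad \alpha_k=\frac k2+\frac h{h+1}.$$

For $k=2,3,4,5$ this gives $3/2,\ 13/6,\ 8/3,\ 13/4$. Throughout, $M$ is sufficiently large, $N$ is the number of transactions, and tildes hide powers of $\ln M$.

**Theorem 1.** Fix $\delta,c>0$ and let $\epsilon\ge M^{-c}$. With probability $1-o(1)$, the supports of all $k$-itemsets can be estimated within $\epsilon$ using $O(M^{\alpha_k+\delta}/\epsilon)$ queries in $O(M^\delta)$ rounds.

**Theorem 2.** Let $\epsilon\le M^{-k-1}$ and $N\ge\epsilon^{-2}\ln^2M$. An $r$-round quantum algorithm that lists the frequent $k$-itemsets at threshold $2^{-k}$ with tolerance $\epsilon$ makes

$$\tilde\Omega\!\left(\frac{M^{k/2}}{\epsilon}\,\max\Big\{(M^h/r)^{1/(h+1)},\ M^{h/(h+2)}\Big\}\right)$$

queries in the worst case.

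**Theorem 3.** Let $\epsilon\le M^{-4k}$, $N\ge\epsilon^{-2}\ln^2M$ and $\theta=2^{-k}+4\epsilon\ln M$. Suppose that all $k$-itemsets have support below $\theta-\epsilon$, except possibly one of support at least $\theta$. Deciding in $r$ rounds whether that itemset exists takes $\tilde\Omega\big(M^{(k+1)/2}/(r^{3/2}\epsilon)\big)$ queries.

Theorems 1 and 2 determine the exponent at subpolynomial depth. Theorem 3 shows that the savings of Ref. [7] for very small $M_f$ require polynomial depth. For pairs, a shallow algorithm needs essentially as many queries to detect one frequent itemset as to estimate every support.

Several ingredients are borrowed. The algorithm uses Jordan's gradient method [11] with a random matrix, as in state tomography [12], and accumulates phases in parallel as in Ref. [5]. Its many-particle Hamiltonian is of the kind introduced for tensor PCA by Hastings [13], a relative of the Kikuchi matrices [14]. The lower bounds use a purified database in the Fourier basis [15], a linear cutoff like that of Belovs and Špalek [16], dimension counting [17] and a hybrid argument [18]. The main new steps are a nested-commutator bound for the random Hamiltonian and a perturbation of the database that nearly commutes with parallel queries.

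Section II fixes the problem and the model. Section III gives the algorithm, Sec. IV proves the lower bounds, and Sec. V concludes. The commutator bound is proved in the Appendix.

## II. ARM IN THE PARALLEL QUERY MODEL

A database is a matrix $D\in\{0,1\}^{N\times M}$ whose rows are transactions and whose columns are items. The support of an itemset $S$ is

$$\operatorname{supp}(S)=\frac1N\sum_i\prod_{j\in S}D_{ij}.$$

There are $K=\binom Mk$ itemsets of size $k$. To *list* the frequent ones at threshold $\theta$ with tolerance $\epsilon$ is to output all those with support at least $\theta$ and none with support below $\theta-\epsilon$. Estimating all supports within $\epsilon/3$ suffices. In our hard databases every smaller itemset is frequent, so the Apriori procedure [6] does produce all $K$ candidates.

The basic oracle is that of Ref. [7]:

$$O|i,j,b\rangle=|i,j,b\oplus D_{ij}\rangle .$$

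An $r$-round algorithm applies $T_t$ copies of $O$ simultaneously in round $t$, with arbitrary input-independent unitaries between rounds. Its query count is $T=\sum_tT_t$, and it must succeed with probability at least $2/3$ on every admissible input. Workspace is unlimited, so measurements can be deferred.

We twice use a bounded approximation to the function $y\mapsto y$. For $R>0$, put $\nu=\lceil\ln M\rceil$ and

$$F_R(y)=\sum_{j=1}^{\nu}c_j\frac{\sin(s_jy)}{s_j},\qquad s_j=\frac j{\nu R},\qquad c_j=2(-1)^{j+1}\frac{\binom{2\nu}{\nu+j}}{\binom{2\nu}{\nu}} .$$

The $2\nu$-th finite difference annihilates polynomials of lower degree. Hence $\sum_jc_j=1$ and $\sum_jc_jj^{2m}=0$ for $1\le m<\nu$. Since $|c_j|\le2$, Taylor's theorem gives, for real $y$,

$$\sum_j|c_j|\le2\nu,\qquad \sum_j\frac{|c_j|}{s_j}\le2\nu^2R,\qquad |F_R(y)-y|\le 2\nu R\,\frac{|y/R|^{2\nu+1}}{(2\nu+1)!}. \tag{1}$$

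## III. QUANTUM ALGORITHM IN FEW ROUNDS

We first build a shallow circuit that writes a random linear combination of the itemset indicators of one transaction into a phase. We then average this phase over the transactions and read off its gradient.

Restricting to $O(\epsilon^{-2}\ln^2M)$ random rows costs no queries and, with probability $1-o(1)$, changes no support by more than $\epsilon/2$. We may therefore assume $N\le M^{O(1)}$.

### A. Constructing a phase oracle for one transaction

Let $d=2M+1$. One query prepares

$$|x_i\rangle=\frac1{\sqrt2}\Big(|*\rangle+\frac1{\sqrt M}\sum_j|j,D_{ij}\rangle\Big)\in\mathbb C^d .$$

For $S=\{j_1<\dots<j_k\}$, let $|a_S\rangle=|j_1,1\rangle\cdots|j_h,1\rangle$ and $|b_S\rangle=|j_{h+1},1\rangle\cdots|j_k,1\rangle$. If $k$ is odd, append a factor $|*\rangle$ to $|b_S\rangle$. The matrices

$$B_S=\big(|a_S\rangle\langle b_S|+|b_S\rangle\langle a_S|\big)/\sqrt2$$

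are orthonormal in the Hilbert–Schmidt inner product. Extend them to an orthonormal basis $\{B_\beta\}$ of the Hermitian matrices on $(\mathbb C^d)^{\otimes h}$. For a real vector $\xi$, define

$$W=d^{-h/2}\sum_\beta\xi_\beta B_\beta,\qquad g_i=d^{h/2}\langle x_i|^{\otimes h}W|x_i\rangle^{\otimes h},\qquad \bar g=\frac1N\sum_ig_i .$$

The function $\bar g$ is linear in $\xi$, and

$$\partial\bar g/\partial\xi_S=2^{1/2-h}M^{-k/2}\operatorname{supp}(S). \tag{2}$$

If $\xi$ is standard Gaussian, then $W$ is a normalized GUE matrix and each $g_i$ is a standard Gaussian.

Put $\ell=\lceil M^{h/(h+1)}\rceil$. Take $h\ell$ registers $\mathbb C^d$, called particles, with $\ell$ particles of each of $h$ colours. For $\mathbf s\in[\ell]^h$, let $W_{\mathbf s}$ be $W$ acting on the selected particle of each colour, and set

$$H=\sum_{\mathbf s\in[\ell]^h}W_{\mathbf s}.$$

Evolution under $H$ uses no queries.

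Let $\hat n$ count the particles orthogonal to $|x_i\rangle$, and let $Y=e^{2\pi\mathrm i\hat n/(h+1)}$. Any power of $Y$ is a tensor power of a one-particle unitary. It takes two rounds of $h\ell$ queries: undo each preparation, apply a phase, and redo the preparation. Define

$$H_a=Y^aHY^{-a},\qquad \bar H=\frac1{h+1}\sum_{a=0}^hH_a .$$

Since $H$ changes $\hat n$ by at most $h$, the average $\bar H$ commutes with $\hat n$. The state $|x_i\rangle^{\otimes h\ell}$ spans the kernel of $\hat n$, so it is an eigenvector of $\bar H$ with eigenvalue $\ell^hd^{-h/2}g_i$. For $|\vartheta|\le1$, we thus obtain the phase $e^{\mathrm i\vartheta g_i}$ from $e^{\mathrm i\tau\bar H}$, where

$$\tau=\vartheta d^{h/2}\ell^{-h}=O\big(\ell^{-(h-1)/2}\big).$$

The following bound lets us carry out this evolution in few rounds.

**Lemma 1.** Fix $p\ge1$ and a transaction $i$. For standard Gaussian $\xi$, except with probability $O(e^{-\ell})$, all nested commutators of $p$ terms satisfy

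$$\big\|[H_{a_p},\dots,[H_{a_2},H_{a_1}]\dots]\big\|=\tilde O\big(\ell^{\,1+p(h-1)/2}\big).$$

For odd $p\ge3$, the Suzuki product formula of order $p-1$ uses $O(1)$ exponentials of the $H_a$ per step. By the Trotter error theorem of Childs *et al.* [19], its error with $q$ steps is $O(\Gamma_p|\tau|^p/q^{p-1})$, where $\Gamma_p$ is the sum of the norms in Lemma 1. The error is therefore $\tilde O(\ell/q^{p-1})$.

Take $q=\lceil M^{\delta/2}\rceil$. For any prescribed constant $c'$, a large enough constant $p$ makes the error at most $M^{-c'}$. Preparing the particles, evolving them and undoing the preparation gives a circuit

$$|\xi,i,\vartheta\rangle|0\rangle\ \longmapsto\ e^{\mathrm i\vartheta g_i}|\xi,i,\vartheta\rangle|0\rangle \tag{3}$$

with $O(q)$ rounds and $O(q\ell)$ queries. Its error is at most $M^{-c'}$ whenever the bounds of Lemma 1 hold. The query schedule does not depend on $\xi$, $i$ or $\vartheta$.

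### B. Algorithm

Call $\xi$ *typical* if, for every $i$, the bounds of Lemma 1 hold and $|g_i|\le\ln M$. A standard Gaussian $\xi$ is typical with probability $1-o(1)$.

Put $R=\ln M$ and $R'=2\nu^2R$. By Eq. (1), $N^{-1}\sum_iF_R(g_i)$ is a linear combination of the phases in Eq. (3), with total absolute weight at most $R'$. For typical $\xi$ it differs from $\bar g$ by $M^{-\omega(1)}$. One call of Eq. (3), on a superposition of $i$ and $\vartheta$, therefore gives a circuit whose all-zero amplitude is $\bar g/R'+O(M^{-c'})$.

This is a block-encoding of a one-dimensional Hamiltonian. Robust Hamiltonian simulation [20] turns $O(\ln M)$ calls of it and its inverse into a circuit $\mathcal P$ that applies the phase $e^{\mathrm i\bar g/R'}$ and restores its ancillas, with error $\tilde O(M^{-c'/2})$. The algorithm is as follows.

1. Prepare a register for $\xi$ whose wave function is the square root of the standard Gaussian density.
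2. Run $P=\lceil2^{h+1}R'M^{k/2}\ln M/\epsilon\rceil$ copies of $\mathcal P$ in parallel. They share the control register $\xi$ and have separate ancillas.
3. Fourier transform the register $\xi$ and measure it.
4. For each $S$, multiply the outcome in coordinate $S$ by $2^{h-1/2}M^{k/2}R'/P$ and output the result.

The continuous register can be replaced by a sufficiently fine and wide grid without changing the number of queries or rounds.

### C. Complexity analysis

Since $P\le M^{O(1)}$, we can choose $c'$ so that step 2 applies $e^{\mathrm iP\bar g/R'}$ with total error $o(1)$. With this exact phase, the outcome in coordinate $S$ is $(P/R')\,\partial\bar g/\partial\xi_S$ plus a Gaussian of variance $1/4$. With probability $1-o(1)$, all these Gaussians are at most $\ln M$ in absolute value. By Eq. (2), every estimate then has error at most $\epsilon/2$.

The algorithm uses $O(q\ln M)$ rounds. Its query count is

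$$O(Pq\ell\ln M)=\tilde O\big(M^{\alpha_k+\delta/2}/\epsilon\big).$$

This proves Theorem 1. ∎

## IV. LOWER BOUNDS

We draw the transactions independently from a slight perturbation of the uniform distribution. The perturbation is a small rotation of a purified transaction. Many rotations give the same distribution, and we choose one that nearly commutes with the queries.

### A. The hard databases

Write a transaction as $x\in\{\pm1\}^M$, with $x_j=1$ when item $j$ is present. For $B\subseteq[M]$, put

$$x^B=\prod_{j\in B}x_j,\qquad |B\rangle=2^{-M/2}\sum_xx^B|x\rangle .$$

Multiplication by $x^A$ is the operator $X_A|B\rangle=|B\triangle A\rangle$. We call $|B|$ the *level*. Let $L|B\rangle=|B|\,|B\rangle$, and let $\Pi_t$ project onto levels at most $t$. We write

$$\Delta_AV=X_AVX_A-V .$$

Let $\eta=2^{k+2}\epsilon$. For $z\in\mathbb R^K$, let $|z\rangle=\sum_{|S|=k}z_S|S\rangle$. Suppose that $V$ is real antisymmetric and $V|\emptyset\rangle=|z\rangle$. Draw each transaction by measuring $|\phi\rangle=e^{\eta V}|\emptyset\rangle$ in the basis $|x\rangle$. For nonempty $B$,

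$$\mathbb E\,x^B=\langle\phi|X_B|\phi\rangle=2\eta\langle B|z\rangle+O(\eta^2\|V\|^2).$$

The indicator of an itemset $S$ is $2^{-|S|}\sum_{B\subseteq S}x^B$. Assume $\epsilon\|V\|^2=o(1)$ and $N\ge\epsilon^{-2}\ln^2M$. By Hoeffding's inequality, with probability $1-o(1)$,

$$|\operatorname{supp}(S)-2^{-k}-8\epsilon z_S|\le2\epsilon\quad\text{for all }|S|=k, \tag{4}$$

and every smaller itemset has support at least $2^{1-k}-2\epsilon$.

We may keep the $N$ transactions unmeasured and let the oracle read them coherently. Use the Hadamard basis for the answer qubits. Up to input-independent signs, round $t$ then applies $\bigotimes_iX_{A_i}$, where the query registers specify sets $A_i$ with $\sum_i|A_i|\le T_t$.

If $\mathcal R$ is any orthogonal matrix with $\mathcal R|\emptyset\rangle=|\phi\rangle$, we may equivalently start every transaction in $|\emptyset\rangle$ and substitute

$$X_A\ \longrightarrow\ \mathcal R^{-1}X_A\mathcal R. \tag{5}$$

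This leaves the output distribution unchanged.

### B. Constructing a rotation that nearly commutes with queries

Define real antisymmetric matrices by

$$V_S|B\rangle=\operatorname{sgn}(k-2|B\cap S|)\,|B\triangle S\rangle,\qquad V(z)=\sum_Sz_SV_S,$$

with $\operatorname{sgn}0=0$. Then $V(z)|\emptyset\rangle=|z\rangle$.

**Lemma 2.** Let the $z_S$ be independent uniform signs or independent standard Gaussians. With probability $1-o(1)$, for all $t\ge0$ and all $A$ of size $a\ge1$,

$$\|V(z)\Pi_t\|\le C\sqrt{M^k(t+1)\ln M},\qquad \|\Delta_AV(z)\,\Pi_t\|\le C\sqrt{a(a+t)^hM^{k-h}\ln M},$$

where $C$ depends only on $k$. We call such a vector $z$ *good*.

*Proof.* For Hermitian matrices $E_S$ of dimension $n$, the matrix series inequality [21] states that

$$\Pr\Big[\big\|\textstyle\sum_Sz_SE_S\big\|\ge y\Big]\le2n\,e^{-y^2/2\sigma^2},\qquad \sigma^2=\big\|\textstyle\sum_SE_S^2\big\|.$$

Apply it to $\mathrm iV_S$ and to $\mathrm i\Delta_AV_S$, compressed to levels at most $t+k$. The dimension is at most $(M+1)^{t+k}$. In the first case $\sigma^2\le K$.

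In the second case, $\Delta_AV_S$ sends $|B\rangle$ to a multiple of $|B\triangle S\rangle$ of absolute value at most 2, so its square is diagonal. The multiple is zero if $S$ misses $A$. It is also zero if $|S\cap(A\cup B)|<h$, because both signs then equal $+1$. Hence

$$\sigma^2\le4a(a+t+k)^{h-1}M^{k-h}.$$

A union bound over $t,a\le M$ and the at most $M^a$ sets $A$ finishes the proof. ∎

Both $V(z)$ and $\Delta_AV(z)$ change the level by at most $k$. The norm of any such operator is at most $2k+1$ times the largest norm of a block between two levels. For good $z$, this gives

$$\big\|\Delta_AV(z)\,(a+L)^{-h/2}\big\|=\tilde O\big(\sqrt{aM^{k-h}}\big). \tag{6}$$

The bound deteriorates at high levels, so we truncate both the spectrum of $V(z)$ and the level. For the rest of this subsection and the next, put

$$\ell=\Big\lfloor\max\big\{(M^h/r)^{1/(h+1)},\,M^{h/(h+2)}\big\}\Big\rfloor,\qquad w=\min(L,\ell).$$

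**Lemma 3.** There is a number $\Lambda=\tilde O(M^{k/2}/\ell)$, with $\Lambda\ge1$, for which the following holds. For every good $z$ there is a real antisymmetric $\tilde V$ such that $\tilde V|\emptyset\rangle=|z\rangle$, $\|\tilde V\|=\tilde O(M^{k/2})$, and

$$\pm\mathrm i\,\Delta_A\tilde V\preceq\Lambda\,(|A|+w/r)\quad\text{for all }A. \tag{7}$$

*Proof.* Write $V=V(z)$ and $R=C'\sqrt{M^k\ln M}$, with $C'$ a large constant. Let

$$F=-\mathrm iF_R(\mathrm iV)=\sum_jc_j\frac{e^{s_jV}-e^{-s_jV}}{2s_j}.$$

This matrix is real antisymmetric, and $\|F\|\le2\nu^2R$. Lemma 2 gives $\|V^m|\emptyset\rangle\|\le R^m\sqrt{m!}$. By Eq. (1) and the spectral theorem,

$$\|F|\emptyset\rangle-|z\rangle\|\le\frac{2\nu R}{\sqrt{(2\nu+1)!}}\le1 .$$

Let $\chi$ be the function of $L$ that equals 1 up to level $\ell$, falls linearly to 0 at level $2\ell$, and stays 0 afterwards. The vector $|v\rangle=|z\rangle-\chi F\chi|\emptyset\rangle$ has norm at most 1, because $\chi|z\rangle=|z\rangle$. It is orthogonal to $|\emptyset\rangle$ by antisymmetry. Set

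$$\tilde V=\chi F\chi+|v\rangle\langle\emptyset|-|\emptyset\rangle\langle v| .$$

Only Eq. (7) remains to be checked. It is trivial for empty $A$, and for $a=|A|>\ell$ it follows from the bound on $\|\tilde V\|$. So let $1\le a\le\ell$. Since $\|\Delta_A\chi\|\le a/\ell$,

$$\|\Delta_A\tilde V-\chi(\Delta_AF)\chi\|\le2\|F\|a/\ell+2=\tilde O(M^{k/2}/\ell)\,a. \tag{8}$$

Put $\omega=(a+L)^{h/2}$. In $\omega V\omega^{-1}-V$, each block of $V$ leaving level $t$ is multiplied by $O(1/(t+1))$. Lemma 2 therefore gives $\|\omega V\omega^{-1}-V\|\le R$. As $V$ is antisymmetric, it follows that $\|\omega e^{sV}\omega^{-1}\|\le e$ for $|s|\le1/R$. We also have

$$\Delta_Ae^{sV}=\int_0^se^{(s-s')X_AVX_A}\,(\Delta_AV)\,e^{s'V}\,ds' .$$

Together with Eqs. (1) and (6), this yields $\|(\Delta_AF)\omega^{-1}\|=\tilde O(\sqrt{aM^{k-h}})$.

On the support of $\chi$ we have $\omega^2\preceq2(3\ell)^{h-1}(a+w)$. Let $\gamma=\ell^{h+1}/M^h\le1$. For every unit vector,

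$$\big|\langle\chi(\Delta_AF)\chi\rangle\big|\le\tilde O(M^{k/2}/\ell)\sqrt{\gamma a\,(a+\langle w\rangle)}\le\tilde O(M^{k/2}/\ell)\,(a+\gamma\langle w\rangle).$$

By the choice of $\ell$, either $\gamma\le1/r$ or $\gamma\ell\le1$. In both cases $\gamma w\preceq a+w/r$. Adding Eq. (8) proves Eq. (7). ∎

### C. Listing the frequent itemsets

We now prove Theorem 2. Generate the database using

$$V^0(z)=\sum_Sz_S\big(|S\rangle\langle\emptyset|-|\emptyset\rangle\langle S|\big).$$

Identify an output list with a vector $u\in\{\pm1\}^K$, and let $P_u(z)$ be its probability. It is a polynomial in the entries of $e^{\eta V^0(z)}|\emptyset\rangle$, so it extends to an entire function of $z\in\mathbb C^K$.

For $z\in\{\pm1\}^K$ we have $\epsilon\|V^0(z)\|^2=\epsilon K=o(1)$. By Eq. (4), the only correct output is then $z$ with probability $1-o(1)$. Hence $P_z(z)\ge0.65$.

We next bound the growth of $P_u$ along a good direction $z\in\{\pm1\}^K$. Take $\tilde V$ from Lemma 3 and put

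$$\mathcal R(\zeta)=e^{\zeta\eta V^0(z)}\,e^{\zeta\eta(\tilde V-V^0(z))}.$$

The second factor fixes $|\emptyset\rangle$. For real $\zeta$, this rotation therefore describes exactly the database with parameter $\zeta z$.

Let $\Psi(\zeta)$ be the final vector under the substitution (5), and let $\Pi^{\rm out}_u$ project onto output $u$. The identity

$$P_u(\zeta z)=\langle\Psi(\bar\zeta)|\Pi^{\rm out}_u|\Psi(\zeta)\rangle$$

holds for real $\zeta$, and hence for all complex $\zeta$.

Let $|\zeta|=2$ and $\beta_t=2\eta\Lambda(1-t/r)$. After round $t$, we measure vectors with the weight $\bigotimes_ie^{\beta_tw}$, which commutes with the algorithm's own unitaries. In this weighted norm, round $t$ acts on a transaction queried on $A$ as

$$Z_A=e^{\beta_tw}\,\mathcal R(\zeta)^{-1}X_A\mathcal R(\zeta)\,e^{-\beta_{t-1}w}.$$

If $A$ is empty, then $\|Z_A\|\le1$. Otherwise, since every exponent has norm $\tilde O(\eta M^{k/2})$,

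$$X_AZ_A=I+E+\tilde O(\eta^2M^k),\qquad E=\beta_tX_AwX_A-\beta_{t-1}w-\zeta\eta\,\Delta_A\tilde V .$$

Use $X_AwX_A\preceq w+|A|$, Eq. (7), and $\beta_{t-1}-\beta_t=2\eta\Lambda/r$. The terms in $w$ cancel, leaving

$$(E+E^\dagger)/2\preceq4\eta\Lambda|A| .$$

Moreover, $\|E\|^2=\tilde O(\eta^2M^k)=o(\eta)$. Thus $\|Z_A\|\le e^{5\eta\Lambda|A|}$.

Each round is block diagonal in the query registers, and each block is a tensor product of operators $Z_{A_i}$. The initial weight acts trivially on $|\emptyset\rangle$, and the final weight is the identity. Hence $\|\Psi(\zeta)\|\le e^{5\eta\Lambda T}$, and Cauchy–Schwarz gives

$$\sum_u|P_u(\zeta z)|\le e^{10\eta\Lambda T}\qquad(|\zeta|=2). \tag{9}$$

Suppose that $10\eta\Lambda T\le K/50$. Let $Q_u$ be the Taylor polynomial of $P_u$ at the origin, of total degree $\lfloor K/10\rfloor$. Applying Cauchy's estimate to Eq. (9) gives, for every good sign vector $z$,

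$$\sum_u|P_u(z)-Q_u(z)|\le2e^{K/50}\,2^{-K/10}=o(1).$$

The matrix $(Q_u(z))$, with $z$ and $u$ ranging over the good sign vectors, is therefore strictly diagonally dominant. By Lemma 2 its rank is at least $2^{K-1}$.

Its columns are restrictions of polynomials of degree at most $K/10$ on the Boolean cube. Its rank is thus at most $\sum_{n\le K/10}\binom Kn\le2^{K/2}$, a contradiction. We conclude that

$$T>\frac K{500\,\eta\Lambda}=\tilde\Omega\big(M^{k/2}\ell/\epsilon\big).\qquad∎$$

### D. Detecting a single frequent itemset

We now prove Theorem 3. We may assume $T\le K/\epsilon$. This time we generate the database from the untruncated matrix $V(z)$, whose norm is at most $\|z\|_1$.

Put $b=\ln M$. In the null case, $z$ is standard Gaussian. In the case planted at $S$, its coordinate $z_S$ is increased by $b$. With probability $1-o(1)$, all the Gaussian coordinates are at most $b/4$ in absolute value, and $\|z\|_1=O(K)$. By Eq. (4), the algorithm must distinguish the null case from each planted case with advantage $1/3-o(1)$.

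*The evolution.* Purify $z$ as well, with the square root of its density as wave function. Let $\Psi_{\rm in}$ be the null initial state, and let $p=-\mathrm i\nabla_z$ be the momentum. The planted initial state is $e^{-\mathrm ibp_S}\Psi_{\rm in}$.

Under the substitution (5), replace each factor $e^{-\eta V(z)}X_Ae^{\eta V(z)}$ by $X_Ae^{-\eta\Delta_AV(z)}$. The error is $O(\eta^2\|z\|_1^2)$ for each queried transaction. In each case the final state therefore changes by $O(T\eta^2K^2)=o(1)$.

Round $t$ now consists of $e^{\mathrm i\mathsf H}$ followed by $\bigotimes_iX_{A_i}$, where

$$\mathsf H=\sum_Sz_SG_S,\qquad G_S=\mathrm i\eta\sum_i(\Delta_{A_i}V_S)^{(i)} .$$

The Hermitian operators $G_S$ are controlled by the query registers and do not act on $z$. At most $T_t$ transactions contribute to them, so

$$\|[G_S,G_{S'}]\|\le8\eta^2T_t. \tag{10}$$

Consider the expected total level $\sum_i\langle L^{(i)}\rangle$ in the null run. The operators $X_{A_i}$ raise it by at most $T_t$ in round $t$. The evolution under $\mathsf H$ changes it by $O(\eta MKT_t)\le T_t$. It thus never exceeds $2T$.

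*A nearly conserved momentum.* We have $(a+L)^h\preceq(2M)^{h-1}(a+L)$ and $\sqrt{a(a+t)}\le\sqrt r\,(a+t/r)$. By Eq. (6), every good vector $y$ therefore satisfies

$$\pm\mathrm i\,\Delta_AV(y)\preceq\Lambda'(|A|+L/r)\quad\text{for all }A, \tag{11}$$

where $1\le\Lambda'=\tilde O(\sqrt r\,M^{(k-1)/2})$.

Let $\mathcal G$ be the compact convex set of all $y\in[-K,K]^K$ satisfying Eq. (11), and let $\rho$ be the Euclidean projection onto $\mathcal G$. The map $\rho$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $J$ is thus symmetric, with $0\preceq J\preceq I$, almost everywhere.

Define $U_S=e^{-\mathrm ib\rho_S(p)}$. Initially $2p$ is standard Gaussian, so $p\in\mathcal G$ with probability $1-o(1)$ by Lemma 2. Hence

$$\|U_S\Psi_{\rm in}-e^{-\mathrm ibp_S}\Psi_{\rm in}\|=o(1). \tag{12}$$

We show that $U_S$ nearly commutes with the null run for most $S$.

Let $\Psi_s=e^{\mathrm is\mathsf H}\Psi_0$, for $0\le s\le1$, be the null state during round $t$. Put $\Phi=\sum_S\rho_S(p)G_S$. By Eq. (11) and the bound on the total level,

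$$|\langle\Phi\rangle_s|\le\lambda_t:=\eta\Lambda'(T_t+2T/r).$$

The distribution of $z$ remains Gaussian, so $\Psi_s$ lies in the Sobolev space $H^1$ in the momentum variables. We may therefore use $\mathrm i[\rho_S(p),z_{S'}]=J_{SS'}(p)$. It gives

$$\frac d{ds}\langle\Phi\rangle_s=\sum_{S,S'}\langle J_{SS'}G_SG_{S'}\rangle_s+\mathrm i\sum_{S,S'}\big\langle z_{S'}\rho_S(p)[G_S,G_{S'}]\big\rangle_s .$$

By Eq. (10), the last sum has absolute value at most $8K^3\eta^2T_t\le\lambda_t$. Integrating and using $J^2\preceq J$, we obtain

$$\int_0^1\sum_S\Big\|\sum_{S'}J_{SS'}G_{S'}\Psi_s\Big\|^2ds\le3\lambda_t .$$

Now $\|[U_S,\mathsf H]\Psi_s\|=b\,\|\sum_{S'}J_{SS'}G_{S'}\Psi_s\|$. Duhamel's formula therefore gives

$$\sum_S\big\|[U_S,e^{\mathrm i\mathsf H}]\Psi_0\big\|^2\le3b^2\lambda_t .$$

*Comparing the cases.* Every other operation commutes with $U_S$. Let $\mathcal U$ be the whole modified algorithm. Summing over rounds and using $\sum_t\lambda_t=3\eta\Lambda'T$ gives

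$$\frac1K\sum_S\|[U_S,\mathcal U]\Psi_{\rm in}\|\le b\sum_t\sqrt{3\lambda_t/K}\le3b\sqrt{r\eta\Lambda'T/K}. \tag{13}$$

The unitary $U_S$ acts only on the register $z$, so $U_S\,\mathcal U\Psi_{\rm in}$ has the null output distribution. By Eq. (12), $\mathcal UU_S\Psi_{\rm in}$ has the planted output distribution up to $o(1)$. The left side of Eq. (13) must therefore be $\Omega(1)$, and

$$T=\Omega\!\left(\frac K{b^2r\eta\Lambda'}\right)=\tilde\Omega\!\left(\frac{M^{(k+1)/2}}{r^{3/2}\,\epsilon}\right).\qquad∎$$

### E. Comparison

Table I compares the bounds. The assumptions for the last four rows are those of the theorems.

**TABLE I.** Mining frequent $k$-itemsets when all $k$-subsets of $M$ items are candidates.

| Method | Rounds | Queries |
|---|---|---|
| Classical sampling of whole transactions | $1$ | $\tilde O(M/\epsilon^2)$ |
| Yu *et al.* [7], runs made in parallel | $O(\sqrt{M^k/M_f}/\epsilon)$ | $O(\sqrt{M^kM_f}/\epsilon)$ |
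| Mean estimation [8] on whole transactions | $\tilde O(M^{k/2}/\epsilon)$ | $\tilde O(M^{k/2+1}/\epsilon)$ |
| Theorem 1 | $O(M^\delta)$ | $O(M^{\alpha_k+\delta}/\epsilon)$ |
| Theorem 2, listing | $M^{o(1)}$ | at least $M^{\alpha_k-o(1)}/\epsilon$ |
| Theorem 2, listing | any | $\tilde\Omega(M^{k/2+h/(h+2)}/\epsilon)$ |
| Theorem 3, $M_f\le1$ | $M^{o(1)}$ | at least $M^{(k+1)/2-o(1)}/\epsilon$ |

Three points follow. First, Theorem 1 improves on Ref. [7] in both queries and rounds once $M_f$ exceeds $M^{2h/(h+1)}$ by a power of $M$ and $1/\epsilon$ is a power of $M$. When $M_f$ is below $M$ by a power of $M$, Theorem 3 shows that no algorithm of subpolynomial depth matches the query count of Ref. [7]. For pairs these two thresholds coincide.

Second, the exponent of Theorem 1 exceeds the lower bound for unlimited depth by only $h/((h+1)(h+2))\le1/6$.

Third, some restriction to high precision is necessary. Classical sampling uses fewer than $M^{\alpha_k}/\epsilon$ queries once $\epsilon$ exceeds $M^{1-\alpha_k}$ by a sufficient logarithmic factor.

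## V. CONCLUSION

For every fixed itemset size $k\ge2$, we have determined the worst-case query exponent of high-precision ARM at subpolynomial depth, when all $k$-itemsets are candidates. It is $k/2+\lceil k/2\rceil/(\lceil k/2\rceil+1)$. Shallow algorithms keep the $1/\epsilon$ scaling of Ref. [7] and gain substantially from the overlap between candidates. They cannot keep its full saving when frequent itemsets are rare.

Two gaps remain. For listing with unlimited depth, our upper and lower exponents differ by up to $1/6$. For detection in few rounds, Theorem 3 is tight for pairs but falls short of $\alpha_k$ when $k\ge3$. Its proof needs a generator that is linear in $z$, whereas the stronger generator of Lemma 3 is not.

## APPENDIX: PROOF OF LEMMA 1

Let $\mathcal C$ be one of the $O(1)$ nested commutators. Put $m=\lceil\ell\ln M\rceil$ and $n=2mp$, so that $\ell\le n\le d$. The constants below depend only on $h$ and $p$. Since $\mathcal C$ is Hermitian or anti-Hermitian, $\|\mathcal C\|^{2m}\le\pm\operatorname{Tr}\mathcal C^{2m}$ with a fixed sign.

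Expand each $H_a$ into its terms $W_{\mathbf s}$, conjugated by fixed one-particle unitaries. A nested commutator of such terms vanishes unless their particle sets form a connected family. Thus $\mathcal C^{2m}$ is a signed sum of products indexed by words $(\mathbf s_1,\dots,\mathbf s_n)$. Each word consists of $2m$ consecutive connected blocks of length $p$, and it occurs at most $2^n$ times.

For a word and a colour $c$, let $\sigma_c$ send each position to the next position, cyclically, that uses the same particle of colour $c$. Write $\#$ for the number of cycles of a permutation and $\operatorname{tr}$ for the normalized trace. The GUE covariance factorizes over the colours. Wick's formula therefore bounds the absolute value of the expected normalized trace of the product by

$$\sum_\pi\ \prod_{c=1}^h d^{\,\#(\sigma_c\pi)-\#\sigma_c-n/2}, \tag{A1}$$

where $\pi$ ranges over the pairings of $[n]$. Here each index loop contributes the trace of a product of one-particle unitaries, whose absolute value is at most $d$.

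To sum Eq. (A1) over words, order the positions by their particle of colour $c$, breaking ties by position. This defines a bijection $\iota_c$ from positions to *slots* $1,\dots,n$. The *diagram* of colour $c$ consists of two pieces of data:

- the numbers $n_1,\dots,n_\ell$ of uses of its particles;
- the pairing $\iota_c\pi\iota_c^{-1}$ of the slots.

The factor for colour $c$ in Eq. (A1) depends only on this diagram. Let $G$ be a normalized $d\times d$ GUE matrix. By Wick's formula again, the sum of that factor over all diagrams is

$$\sum_{n_1+\dots+n_\ell=n}\mathbb E\prod_{s=1}^{\ell}\operatorname{tr}G^{n_s}\le2^{n+\ell}\,\mathbb E\|G\|^n\le C_1^n .$$

The last step uses the standard estimate $\mathbb E\|G\|^n\le C_0^n$ for $n\le d$.

It remains to count the pairs (word, $\pi$) that have $h$ given diagrams. Such a pair is determined by $\iota_1,\dots,\iota_h$. For each $c>1$, the bijection $\iota_c\iota_1^{-1}$ carries one given pairing to another. There are at most $2^{n/2}(n/2)!\le n^{n/2}$ choices for it.

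Once these bijections are fixed, the slot of a position in one colour determines its slots in all colours. Choose the slot of the first position of each block, in at most $n^{2m}$ ways.

Now explore each block using its connectedness. Each further position shares a particle, say of colour $c$, with a position already found in that block. Their slots of colour $c$ differ by less than $p$, because the block occupies $p$ consecutive positions. Specifying the new position, the old position, the colour and the difference takes at most $2hp^3$ choices.

Combining these counts gives

$$\mathbb E\|\mathcal C\|^{2m}\le d^{h\ell}\,C_2^n\,n^{(h-1)n/2+2m}.$$

Finally, $d^{h\ell}\le C_3^m$. By Markov's inequality, except with probability $e^{-2m}$,

$$\|\mathcal C\|\le C_4\,n^{1+p(h-1)/2}=\tilde O\big(\ell^{\,1+p(h-1)/2}\big).\qquad∎$$
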